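# MUON WITHOUT THE SWITCH: A CHERNOFF–SAVAGE THEOREM FOR SINGULAR VALUES UNDER ISOTROPIC NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Muon replaces the singular values of a gradient by ones. Under isotropic Gaussian noise this raises the noise floor of large square layers about 39% above that of SGD, and switching to SGD late in training has been proposed as a remedy. We show that a different list of singular values removes almost all of the loss. For $m\times n$ matrices with $m\le n$ and $n\ge3$, we study the momentum-free update whose singular values are the rescaled square roots of the zeros of a Laguerre polynomial. Its flow keeps Muon's finite-time bound under a nuclear Łojasiewicz condition, up to a factor $\sqrt2$. Now take a smooth strongly convex objective and *any* additive noise with a smooth density invariant under signed permutations of rows and columns. In the small-step limit, at matched contraction rates, the noise floor of this update is at most $(1-1/n)^{-2}$ times that of SGD, and it can be arbitrarily smaller. No other fixed spectrum attains this constant. Muon's own worst-case factor is exactly $(1-\frac{m+1}{2n})^{-2}$, about 4 for large square matrices. For rotation-invariant noise with a Gaussian component, we also prove a non-asymptotic descent inequality with dimension-free constants. It gives Muon's dissipation far from stationarity and nearly SGD's sharp constant close to it.

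## 1 INTRODUCTION

Muon steps along the polar factor of a gradient or momentum matrix (Jordan et al., 2024), which is steepest descent in the spectral norm (Bernstein & Newhouse, 2024). Anonymous (2026) showed that the momentum-free flow converges in finite time under a nuclear Łojasiewicz bound. The same paper found that, under isotropic Gaussian noise, Muon behaves near an optimum like SGD with its variance inflated by a factor tending to $9\pi^2/64$ for square matrices. Xie (2026) showed that momentum reduces this excess without removing it. Both works suggest switching to SGD once noise dominates.

This leaves two questions. How do the methods compare when the noise is not Gaussian? And must a method with Muon's transient pay for it near the optimum? We answer both for isotropic noise by studying

$$W_{k+1}=W_k-\eta\,\Phi_w\big(\nabla F(W_k)+\xi_k\big),\qquad \Phi_w(U\,\mathrm{diag}(\sigma)V^\top)=U\,\mathrm{diag}(w)V^\top,\tag{1}$$

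where $\sigma$ is in decreasing order and $w$ is a fixed list of numbers. Muon is the case $w=\mathbf 1$.

**Ranks in place of signs.** In scalar statistics, keeping only signs inflates the variance by $\pi/2$ under Gaussian noise. Chernoff & Savage (1958) proved that replacing observations by Gaussian scores of their ranks is asymptotically never worse than averaging. That construction needs a sample to rank. A single gradient matrix already contains something to rank, namely its singular values. The right scores turn out to come from Laguerre zeros, and we call the resulting rule *Laguerre–Muon*.

**One identity.** The map $\Phi_w$ is the gradient of the norm $\|G\|_w=\sum_iw_i\sigma_i(G)$. For the Laguerre spectrum $\ell$, the nonzero eigenvalues of the Hessian of this norm have harmonic mean exactly $m/\|G\|_\ell$ at almost every $G$. The response of the mean update to a small gradient is controlled by their arithmetic mean. It is therefore large whatever the distribution of the noise.

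| | SGD | Muon | Laguerre–Muon |
|---|---|---|---|
| Dissipation of the flow | $\Vert g\Vert_F^2$ | $\Vert g\Vert_*$ | $\ge\Vert g\Vert_*/\sqrt2$ |
| Efficiency, Gaussian noise | $1$ | $\to0.72$ | $\ge1-1/n$ |
| Efficiency, worst isotropic noise | $1$ | $\to1/4$ | $(1-1/n)^2$ |

Table 1: Large square matrices, with $g=\nabla F$. Efficiency is SGD's small-step noise floor divided by that of the method, at matched contraction rates.

**Contributions.**

1. Over all smooth isotropic additive noise, Laguerre–Muon has worst-case efficiency $(1-1/n)^2$, and every other fixed spectrum has a smaller one. We also compute Muon's exactly (Theorem 6.2). These constants describe the discrete algorithm on smooth strongly convex objectives, with no SDE approximation (Proposition 5.2).
2. For large square matrices, no fixed smooth sublinear function of the normalized singular values has worst-case efficiency tending to one (Proposition 6.4).
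3. For rotation-invariant noise with a Gaussian component, we prove a descent inequality valid at every gradient size, and a resulting finite-horizon bound for smooth nonconvex objectives (Section 7).
4. We give three weaker guarantees beyond isotropic additive noise (Section 8).

## 2 RELATED WORK

**Muon under noise.** The closest works are Anonymous (2026) and Xie (2026), whose efficiency comparisons assume Gaussian noise. Paquette et al. (2026) and Chen et al. (2026) study preconditioning by Muon under structured noise. Hübler et al. (2026) study its complexity under heavy tails. Our comparison with SGD has sharp constants over a nonparametric class of noise laws.

**Prescribed spectra.** The rules (1) are conic combinations of the Ky Fan updates of Kravatskiy et al. (2025). Shumaylov et al. (2026) report that non-flat spectra can train as well as Muon, and Wu et al. (2026) and Chaitanya et al. (2026) reweight parts of the spectrum. To our knowledge, neither the Laguerre spectrum nor a distribution-free efficiency bound has appeared in this literature.

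**Efficiency bounds.** Worst-case relative efficiencies go back to Hodges & Lehmann (1956) and Chernoff & Savage (1958). Multivariate versions rank observations within a sample (Hallin & Paindaveine, 2002; Deb et al., 2021). Our use of the mean inequalities is modeled on the short proof of the scalar theorem by Gastwirth & Wolff (1968). The asymptotics of nonlinear stochastic approximation are classical (Polyak & Tsypkin, 1980; Polyak & Juditsky, 1992).

**Laguerre zeros.** We use Stieltjes' equilibrium equations for these zeros (Szegő, 1975, §6.7). Geometrically, they say that the matrices with singular values $\ell$ form a minimal submanifold of a sphere; see Palais & Terng (1988) for the mean curvature of such orbits. The Laplacian in singular-value coordinates appears in Stein (1974).

## 3 PRELIMINARIES

Throughout, $1\le m\le n$ and $n\ge3$; transpose the matrix if needed. Put $d=mn$ and $d_0=m(n-1)$. Covariances and Jacobians are operators on $\mathbb R^{m\times n}$ with the Frobenius inner product. The matrix $Z$ has i.i.d. standard Gaussian entries.

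A *spectrum* is a vector with $w_1\ge\dots\ge w_m\ge0$ and $\sum_iw_i^2=m$. Every step in (1) thus has the same Frobenius length as a full-rank Muon step. By von Neumann's trace inequality, $\|G\|_w$ is the maximum of $\langle G,X\rangle$ over matrices $X$ with singular values $w$. Hence $\|\cdot\|_w$ is a norm, $\Phi_w(G)\in\partial\|G\|_w$, and

$$\|G\|_w\le\sqrt m\,\|G\|_F\le m\|G\|_{\rm op}.\tag{2}$$

Call $G$ *regular* if its singular values are distinct and positive. Almost every matrix is regular, and $\Phi_w$ is smooth on the regular set. Elsewhere we fix a measurable choice of SVD.

**Definition 3.1** (Laguerre spectrum). Let $x_1>\dots>x_m\ge0$ be the zeros of the Laguerre polynomial $L_m^{(n-m-1)}$. Set $\ell_i=\sqrt{x_i/(n-1)}$.

When $m=n$, this polynomial is a multiple of $xL^{(1)}_{m-1}(x)$, so $\ell_m=0$.

**Lemma 3.2.** *The vector $\ell$ is a spectrum, $\ell_1\le2$, and $\|G\|_*/\sqrt2\le\|G\|_\ell\le2\|G\|_*$.*

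Proof: Appendix A.1.

**Definition 3.3** (Noise classes). A random matrix $\xi$ is

- *smooth* if it has a $C^2$ density with integrable first and second derivatives;
- *symmetric* if $\xi$ and $-\xi$ have the same law;
- *isotropic* if its law is invariant under signed permutations of rows and of columns;
- *rotation-invariant* if its law is invariant under $\xi\mapsto U\xi V^\top$ for all orthogonal $U,V$.

Each of the last three properties implies the one before it. Isotropic noise includes i.i.d. symmetric entries with any tails, and sums of outer products of independent isotropic vectors. Any noise becomes smooth after adding an independent $\varepsilon Z$, however small $\varepsilon>0$ is.

## 4 DETERMINISTIC LAGUERRE FLOW

For $F\in C^1$, the continuous-time version of (1) is

$$\dot W_t\in-\partial\|\cdot\|_\ell\,\big(\nabla F(W_t)\big).\tag{3}$$

The right side is bounded and upper semicontinuous with compact convex values, so global solutions exist (Filippov, 1988).

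**Proposition 4.1** (Finite-time convergence). *Every solution of (3) has $\|\dot W_t\|_{\rm op}\le2$ and $\frac d{dt}F(W_t)\le-\|\nabla F(W_t)\|_*/\sqrt2$ for almost every $t$. Suppose $F^\star=\inf F$ is finite and $\|\nabla F\|_*\ge\kappa(F-F^\star)^\theta$ on the initial sublevel set, with $\kappa>0$ and $0\le\theta<1$. Then $F(W_t)=F^\star$ for all*

$$t\ge\frac{\sqrt2\,(F(W_0)-F^\star)^{1-\theta}}{\kappa(1-\theta)}.$$

Proof: Appendix A.2. This is $\sqrt2$ times the bound for Muon in Anonymous (2026, Theorem 4.3), and the argument is the same.

## 5 STOCHASTIC DYNAMICS AND EFFICIENCY

In this section $h$ is an even, convex, Lipschitz function that is $C^2$ outside a closed null set, and $\Phi=\nabla h$. The main example is $h=\|\cdot\|_w$. Write

$$\Psi(Y)=\mathbb E\,\Phi(Y+\xi),\qquad A=D\Psi(0),\qquad C=\mathbb E\,\Phi(\xi)\otimes\Phi(\xi).$$

**Lemma 5.1** (Smoothed drift). *If $\xi$ is smooth, then $\Psi$ is monotone, its first and second derivatives are bounded, $D\Psi$ is symmetric, and*

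$$D\Psi(Y)\succeq\mathbb E\,D\Phi(Y+\xi).\tag{4}$$

*If $\xi$ is also isotropic and $\Phi=\Phi_w$, then $A=a_wI$ for a scalar $a_w>0$, and $C=I/n$.*

Proof: Appendix A.3.

**Proposition 5.2** (Noise floor and averaged error). *Let $F$ be strongly convex with bounded Lipschitz Hessian and minimizer $W^\star$, and put $H=\nabla^2F(W^\star)$. Let the $\xi_k$ be i.i.d., smooth and symmetric, and suppose $A\succ0$. Run $W_{k+1}=W_k-\eta\Phi(\nabla F(W_k)+\xi_k)$ from a fixed $W_0$.*

*(a) As $\eta\to0$,*

$$\limsup_{k\to\infty}\Big|\mathbb EF(W_k)-F^\star-\frac\eta4\operatorname{tr}(A^{-1}C)\Big|=O(\eta^{3/2}).$$

*(b) Let $\eta=T^{-3/5}$, and let $\bar W$ be the average of $W_k$ over $T^{19/20}\le k<T$. As $T\to\infty$,*

$$T\,\mathbb E(\bar W-W^\star)^{\otimes2}\to\Gamma:=H^{-1}A^{-1}CA^{-1}H^{-1}.$$

Proof: Appendix A.4. No moment of $\xi$ is needed.

For SGD with step $\gamma$ and noise covariance $\Sigma$, the corresponding classical values are $\frac\gamma4\operatorname{tr}\Sigma$ and $\Gamma_{\rm SGD}=H^{-1}\Sigma H^{-1}$ (Polyak & Juditsky, 1992; Dieuleveut et al., 2020). Suppose $\xi$ is isotropic with finite variance and $A=aI$. The choice $\gamma=\eta a$ then gives both methods the same contraction rate in every mode. The ratio of SGD's floor to that of $\Phi$ is the *efficiency*

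$$\mathrm{eff}(\xi)=\frac{a^2\,\mathbb E\|\xi\|_F^2}{\mathbb E\|\Phi(\xi)\|_F^2},\qquad\text{so that}\qquad\mathrm{eff}_w(\xi)=\frac{a_w^2\,\mathbb E\|\xi\|_F^2}{m}.\tag{5}$$

Also $\Gamma=\Gamma_{\rm SGD}/\mathrm{eff}_w(\xi)$. Efficiency is therefore the asymptotic ratio of the numbers of samples that the two averaged methods need for the same error.

## 6 EFFICIENCY UNDER ARBITRARY ISOTROPIC NOISE

Let $\mathcal R$ be the following list of $d_0$ linear forms on $\mathbb R^m$: the forms $v_i-v_j$ and $v_i+v_j$ for $i<j$, and each form $v_i$ repeated $n-m$ times.

**Lemma 6.1** (Harmonic-mean identity). *At a regular $G$ with singular values $\sigma$, the eigenvalues of $D\Phi_w(G)$ are $m$ zeros and the numbers $\lambda_\alpha=\alpha(w)/\alpha(\sigma)$ for $\alpha\in\mathcal R$. Moreover,*

$$\sum_{\alpha\in\mathcal R}\frac{\alpha(v)}{\alpha(\ell)}=(n-1)\langle\ell,v\rangle\qquad\text{for all }v\in\mathbb R^m.\tag{6}$$

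*In particular, for $w=\ell$ the $\lambda_\alpha$ are positive and have harmonic mean $m/\|G\|_\ell$.*

Proof: Appendix A.5.

**Theorem 6.2** (Sharp efficiency bounds). *Let $\xi$ range over smooth isotropic noise with finite variance.*

*(a) For every such $\xi$,*

$$\mathrm{eff}_\ell(\xi)\ge\Big(1-\frac1n\Big)^2\frac{m\,\mathbb E\|\xi\|_F^2}{(\mathbb E\|\xi\|_\ell)^2}\ge\Big(1-\frac1n\Big)^2.$$

*(b) For every spectrum $w$,*

$$\inf_\xi\mathrm{eff}_w(\xi)\le\Big(1-\frac1n\Big)^2\frac{\langle w,\ell\rangle^2}{m^2}.$$

*Hence (a) is sharp, and $\ell$ is the unique spectrum with the largest worst-case efficiency.*

*(c) For Muon, $\inf_\xi\mathrm{eff}_{\mathbf 1}(\xi)=\big(1-\frac{m+1}{2n}\big)^2$.*

Proof: Appendix A.6.

Part (a) also shows when the gain over SGD is large. Let $r_\xi=(\mathbb E\|\xi\|_*)^2/\mathbb E\|\xi\|_F^2$, an effective rank of the noise. By Lemma 3.2, the efficiency is at least $(1-1/n)^2m/(4r_\xi)$. For noise whose singular values are of order $j^{-\beta}$ with $\frac12<\beta<1$, the gain is at least of order $m^{2\beta-1}$. Heavy tails in the size of $\xi$ make it unbounded even in fixed dimension. The proof of (c) gives a similar bound for Muon. For such noise, switching to SGD raises the floor.

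**Corollary 6.3** (Gaussian noise). *We have $\mathbb E\|Z\|_\ell\ge m\sqrt{n-1}$, $\mathrm{eff}_\ell(sZ)\ge1-1/n$ for all $s>0$, and*

$$\mathbb E\big\|\Phi_\ell(Z)-Z/\sqrt n\big\|_F^2\le\frac2n\,\|\Phi_\ell(Z)\|_F^2.$$

Proof: Appendix A.6. On pure Gaussian noise, the Laguerre step is thus close to an SGD step for each draw, and not only on average. It needs neither a threshold nor an estimate of $s$.

One might try to get the same effect by smoothly clipping large singular values. The next result rules this out.

**Proposition 6.4** (Fixed spectral functions lose). *Let $f$ be odd and $C^1$, positive on $(0,\infty)$, with $f(x)/x\to0$ as $x\to\infty$. For $m=n$, let $\Phi^f$ replace each $\sigma_i$ by $f(\sqrt n\,\sigma_i/\|G\|_F)$. There is $\epsilon>0$ such that, for all large $n$, the efficiency (5) of $\Phi^f$ is below $1-\epsilon$ for some smooth rotation-invariant noise.*

Proof: Appendix A.7.

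## 7 A DESCENT INEQUALITY AT EVERY GRADIENT SIZE

The limits in Section 5 hold the dimension and the noise law fixed. The next bound is uniform in both, and it also covers the transient.

**Theorem 7.1.** *There is an absolute constant $c>0$ with the following property. Let $\xi=\xi_0+\varepsilon Z$, where $\varepsilon>0$ and $\xi_0$ is any rotation-invariant random matrix independent of $Z$. Suppose $\mathbb E\|\xi\|_\ell\le m\tau$. For $0<\delta\le\frac12$, put $b=c\,\delta^{3/2}\varepsilon\sqrt m$. Then every $Y\ne0$ satisfies*

$$\langle Y,\mathbb E\Phi_\ell(Y+\xi)\rangle\ge\mathcal D(Y):=\max\Big\{\frac{\|Y\|_*}{\sqrt2}-m\tau,\ \ \frac{1-\frac1n-\delta}{\tau}\,\|Y\|_F^2\min\Big(1,\frac b{\|Y\|_{\rm op}}\Big)\Big\}.$$

Proof: Appendix A.8. We set $\mathcal D(0)=0$.

The difficulty is that the signal tilts the singular vectors of $Y+\xi$, so $Y$ need not be spread evenly over the Hessian eigenvectors. A transport inequality on the rotation group controls this tilt, and Lemma 6.1 does the rest.

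The optimizer can supply the Gaussian component itself. If $\xi_0$ has entrywise variance $s^2$, the choice $\varepsilon=\delta s$ multiplies the variance by $1+\delta^2$ and gives $b=c\,\delta^{5/2}s\sqrt m$. For square matrices, this is a dimension-free fraction of $s\sqrt n$, the root-mean-square singular value of the noise.

**Corollary 7.2** (Nonconvex objectives). *Let $\nabla F$ be $L$-Lipschitz and $F(W_0)-\inf F\le\Delta$. Suppose that, conditionally on the past, each $\xi_k$ satisfies the hypotheses of Theorem 7.1 with the same $\varepsilon$ and $\tau$. Run (1) with $w=\ell$ and $\eta=\sqrt{2\Delta/(mLT)}$, and put $g_k=\nabla F(W_k)$. Then for every $T\ge1$,*

$$\frac1T\sum_{k<T}\mathbb E\,\mathcal D(g_k)\le\sqrt{\frac{2mL\Delta}T}.$$

*If the conditional second moments of $\|\xi_k\|_F$ are at most $\nu^2$, we may take $\tau=\nu/\sqrt m$, which gives*

$$\frac1T\sum_{k<T}\mathbb E\Big[\|g_k\|_F^2\min\Big(1,\frac b{\|g_k\|_{\rm op}}\Big)\Big]\le\frac{\nu}{1-\frac1n-\delta}\sqrt{\frac{2L\Delta}T}.\tag{7}$$

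Proof: Appendix A.8.

The standard bound for tuned SGD is $(1+o(1))\,\nu\sqrt{2L\Delta/T}$ (Ghadimi & Lan, 2013). Apart from the truncation of large gradients, (7) reproduces it with nearly the same constant, using no momentum and no large batches.

## 8 BEYOND ISOTROPIC ADDITIVE NOISE

**Arbitrary noise, Gaussian signal.** Write $\operatorname{corr}(Y,X)=\mathbb E\langle Y,X\rangle/(\mathbb E\|Y\|_F^2\,\mathbb E\|X\|_F^2)^{1/2}$.

**Proposition 8.1.** *Let $Y=\rho Z$ with $\rho>0$, and let $\xi$ be any square-integrable random matrix independent of $Y$. Then*

$$\operatorname{corr}\big(Y,\Phi_\ell(Y+\xi)\big)\ge(1-1/n)\operatorname{corr}(Y,Y+\xi).$$

Here the noise may be skewed, biased or anisotropic, and the signal-to-noise ratio is arbitrary.

**Known covariance.** After whitening, symmetry alone gives a bound on the generalized variance.

**Proposition 8.2.** *In Proposition 5.2(b), let the smooth symmetric noise have finite covariance $\Sigma\succ0$, and put $\mathcal S=(d\Sigma)^{-1/2}$.*

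*(a) If $\mathcal S\xi$ is isotropic, then $h(G)=\|\mathcal SG\|_\ell$ gives $\Gamma\preceq(1-1/n)^{-2}\,\Gamma_{\rm SGD}$.*

*(b) In general, $h(G)=\|\mathcal SG\|_\ell/\sqrt m+\frac1n\sqrt{1+\|\mathcal SG\|_F^2}$ has $A\succ0$ and gives*

$$\Big(\frac{\det\Gamma}{\det\Gamma_{\rm SGD}}\Big)^{1/d}\le\Big(1+\frac1n\Big)^2(8n^2)^{1/n}=1+O\Big(\frac{\log n}n\Big).$$

Part (a) covers Kronecker noise $P\,\Xi\,Q$ with $P,Q\succ0$ and $\Xi$ isotropic.

**Sampled curvature.** In minibatch regression, the sampled Hessian is correlated with the noise. Let $y=W^\star x+r$ with $x\sim N(0,I_n)$. Let $r$ be independent of $x$, with finite variance and a smooth density invariant under signed permutations. Collect $B\ge n+2$ independent samples as the columns of $X$ and $R$. The minibatch gradient of $\frac12\|Wx-y\|^2$ at $W^\star+E$ is $E\hat H+\xi$, where $\hat H=XX^\top/B$ and $\xi=-RX^\top/B$.

**Proposition 8.3.** *The map $E\mapsto\mathbb E\Phi_\ell(E\hat H+\xi)$ has derivative $aI$ at zero, with $a>0$ and*

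$$\frac{a^2\,\mathbb E\|\xi\|_F^2}m\ge\Big(1-\frac1n\Big)^4\Big(1-\frac{n+1}B\Big)^2.$$

This bounds the local quantity (5); we do not claim Proposition 5.2 for this model. All three propositions are proved in Appendix A.9.

## 9 LIMITATIONS AND DISCUSSION

We analyze exact, momentum-free updates and report no experiments. Computing $\Phi_\ell$ from its definition requires an SVD, and we have not studied approximations of Newton–Schulz type.

The guarantees inherited from Muon are those based on nuclear dissipation and bounded spectral step length. We do not claim that Laguerre–Muon is faster than Muon on every objective, or more efficient under every noise law.

The comparison of noise floors requires isotropic additive noise. Skewed noise can bias any rule of the form (1). Our variance bounds for anisotropic noise require the covariance, and in general they control only a determinant. Theorem 7.1 needs a Gaussian component, and for $m\ll n$ its radius $b$ is smaller than the noise singular values by a further factor $\sqrt{m/n}$.

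## 10 CONCLUSION

Under smooth isotropic noise, discarding the singular values of the gradient need cost almost nothing relative to SGD. Muon's loss, which can approach a factor of four, comes from replacing them by a flat list. The Laguerre list keeps finite-time descent, has efficiency at least $(1-1/n)^2$ for every such noise, and is the only fixed spectrum with this guarantee.

## REFERENCES

Anonymous. When Muon becomes gradient descent: Finite-time flows and noise smoothing near the optimum. Under review at ICLR 2027, 2026.

J. Bernstein and L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.

M. Chaitanya, T. Zhou, and A. Gionis. Does Muon need fine-grained spectral shaping? arXiv:2610.07497, 2026.

X. Chen, B. Li, L. Wang, and P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.

H. Chernoff and I. R. Savage. Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.*, 29, 1958.

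N. Deb, B. B. Bhattacharya, and B. Sen. Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986, 2021.

A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 48, 2020.

A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

J. L. Gastwirth and S. S. Wolff. An elementary method for obtaining lower bounds on the asymptotic power of rank tests. *Ann. Math. Statist.*, 39, 1968.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 23, 2013.

M. Hallin and D. Paindaveine. Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks. *Ann. Statist.*, 30, 2002.

J. L. Hodges and E. L. Lehmann. The efficiency of some nonparametric competitors of the t-test. *Ann. Math. Statist.*, 27, 1956.

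F. Hübler, T. Pethick, and S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

A. Kravatskiy et al. Ky Fan norms and beyond: Dual norms and combinations for matrix optimization. arXiv:2512.09678, 2025.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.

R. Palais and C.-L. Terng. *Critical Point Theory and Submanifold Geometry*. Springer, 1988.

E. Paquette et al. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552, 2026.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30, 1992.

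B. T. Polyak and Ya. Z. Tsypkin. Robust pseudogradient adaptation algorithms. *Autom. Remote Control*, 41, 1980.

Z. Shumaylov et al. Muon is not that special: Random or inverted spectra work just as well. arXiv:2605.11181, 2026.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Proc. Prague Symposium on Asymptotic Statistics*, 1974.

G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

X. Wu, W. Yu, C. Zhang, and P. Woodland. Spectral allocation: Why Muon outperforms Adam, and how to improve Muon. arXiv:2608.25990, 2026.

X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.

## A PROOFS

### A.1 Proof of Lemma 3.2 (Laguerre spectrum)

The polynomial $y=L_m^{(n-m-1)}$ solves $xy''+(n-m-x)y'+my=0$. At a simple zero $x_i$, we have $y''/y'=\sum_{j\ne i}2/(x_i-x_j)$. This gives Stieltjes' equations

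$$x_i=n-m+\sum_{j\ne i}\frac{2x_i}{x_i-x_j}.\tag{8}$$

Summing over $i$ gives $\sum x_i=d_0$. Multiplying by $x_i$ and summing gives $\sum x_i^2=(m+n-2)d_0$. Thus $\sum\ell_i^2=m$ and $\sum\ell_i^4\le2m$.

Hölder's inequality now yields $\sum\ell_i\ge m/\sqrt2$. Since $\ell$ and $\sigma$ are both decreasing, Chebyshev's sum inequality gives $\|G\|_\ell\ge\|G\|_*/\sqrt2$.

By the three-term recurrence, the $x_i$ are the eigenvalues of a symmetric tridiagonal matrix. Its diagonal entries are $2k+n-m$ for $0\le k<m$, and its off-diagonal entries are $\sqrt{k(k+n-m-1)}$ for $1\le k<m$. These are at most $2(n-1)$ and $n-1$, respectively. Gershgorin's theorem gives $x_1\le4(n-1)$, so $\ell_1\le2$ and $\|G\|_\ell\le2\|G\|_*$. ∎

### A.2 Proof of Proposition 4.1 (finite time)

Every $X\in\partial\|G\|_\ell$ satisfies $\langle G,X\rangle=\|G\|_\ell$. It also lies in the convex hull of the matrices with singular values $\ell$, so $\|X\|_{\rm op}\le2$. Hence $\frac d{dt}F=-\|\nabla F\|_\ell\le-\|\nabla F\|_*/\sqrt2$ almost everywhere. While $F>F^\star$, the function $(F-F^\star)^{1-\theta}$ therefore decreases at rate at least $\kappa(1-\theta)/\sqrt2$. ∎

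### A.3 Proof of Lemma 5.1 (smoothed drift)

Write $\Psi(Y)=\int\Phi(G)p(G-Y)\,dG$, where $p$ is the density of $\xi$. Since $\Phi$ is bounded, derivatives can be placed on $p$, which gives the stated regularity. Also $\Psi$ is the gradient of the convex function $\mathbb E[h(Y+\xi)-h(\xi)]$, so it is monotone with symmetric derivative.

For any $X$,

$$\langle X,D\Psi(Y)X\rangle=\lim_{t\downarrow0}\mathbb E\,\frac{\langle X,\Phi(Y+\xi+tX)-\Phi(Y+\xi)\rangle}t.$$

The integrand is nonnegative by monotonicity of $\Phi$. It converges almost surely to $\langle X,D\Phi(Y+\xi)X\rangle$, so Fatou's lemma proves (4). This argument needs only that $\xi$ has a density and that $\Psi$ is differentiable.

In the isotropic case, $A$ and $C$ commute with signed permutations of rows and columns. Sign changes make them diagonal, and permutations make them scalar. Since $\operatorname{tr}C=m$, we get $C=I/n$. Finally, $a_w>0$ by (4), because $D\Phi_w$ is positive semidefinite and nonzero at regular points (Lemma 6.1). ∎

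### A.4 Proof of Proposition 5.2 (discrete dynamics)

Write $E_k=W_k-W^\star$ and $g_k=\nabla F(W_k)$. Positive constants $K$ and $c_0$ may change between lines, but do not depend on $\eta$ or $k$.

**Moments.** Symmetry gives $\Psi(0)=0$. From $A\succ0$ and monotonicity along rays,

$$\langle Y,\Psi(Y)\rangle\ge c_0\min(\|Y\|_F^2,\|Y\|_F).$$

Put $R_k=(F(W_k)-F^\star+\eta)^{1/2}$. The function $\sqrt{F-F^\star}$ is Lipschitz, so $|R_{k+1}-R_k|\le K\eta$. Smoothness of $F$ and concavity of the square root give

$$\mathbb E[R_{k+1}-R_k\mid W_k]\le\frac{-\eta\langle g_k,\Psi(g_k)\rangle+K\eta^2}{2R_k}.$$

This is always at most $K\eta^{3/2}$. Let $M\ge2$ and $\eta\le M^{-2}$. On the event $R_k\ge M\sqrt\eta$, strong convexity improves the bound to $(K-c_0M)\eta^{3/2}$, with constants independent of $M$.

Put $Q_k=\exp(R_k/\sqrt\eta)$, and use $e^x\le1+x+x^2$ for $|x|\le1$. Fix $M$ large. For small $\eta$, we obtain $\mathbb E[Q_{k+1}\mid W_k]\le(1-\eta)Q_k$ on the event above. Off this event, $Q_k\le e^M$ and $\mathbb E[Q_{k+1}\mid W_k]\le(1+K\eta)Q_k$. Hence

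$$\mathbb EQ_{k+1}\le(1-\eta)\mathbb EQ_k+K\eta.$$

Since $Q_0\le e^{K/\sqrt\eta}$, it follows that for each fixed $q\ge1$,

$$\mathbb E\|E_k\|_F^q=O(\eta^{q/2})\qquad\text{for }k\ge K\eta^{-3/2}.\tag{9}$$

**Part (a).** Lemma 5.1 and the Lipschitz Hessian give $\Psi(g_k)=AHE_k+O(\|E_k\|_F^2)$. Because $\nabla p$ is integrable, the conditional second moment of $\Phi(g_k+\xi_k)$ is $C+O(\|E_k\|_F)$. By (9), the operators $S_k=\mathbb EE_k^{\otimes2}$ satisfy, for large $k$,

$$S_{k+1}=S_k-\eta(AHS_k+S_kHA)+\eta^2C+O(\eta^{5/2}).$$

The operator $AH$ is diagonalizable with positive eigenvalues. Therefore $\limsup_k\|S_k-\eta S\|=O(\eta^{3/2})$, where $AHS+SHA=C$. Multiplying this equation by $A^{-1}$ and taking traces gives $2\operatorname{tr}(HS)=\operatorname{tr}(A^{-1}C)$. Finally, $\mathbb EF(W_k)-F^\star=\frac12\operatorname{tr}(HS_k)+O(\eta^{3/2})$.

**Part (b).** Since $\eta^{-3/2}=T^{9/10}$, the bound (9) holds throughout the averaging window. The window has length $T'\sim T$; let $k_0$ be its first index. Put $\zeta_k=\Phi(g_k+\xi_k)-\Psi(g_k)$. Summing the recursion gives

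$$AH(\bar W-W^\star)=-\frac1{T'}\sum_k\zeta_k+\frac{E_{k_0}-E_T}{\eta T'}+\frac1{T'}\sum_kO(\|E_k\|_F^2).$$

The last two terms have $L^2$ norms $O(T^{-7/10})$ and $O(T^{-3/5})$, both $o(T^{-1/2})$. The $\zeta_k$ are martingale differences with covariance $C+o(1)$, uniformly over the window. This proves (b). ∎

### A.5 Proof of Lemma 6.1 (harmonic mean)

By equivariance, take $G=[\mathrm{diag}(\sigma),0]$, so that $\Omega:=\Phi_w(G)=[\mathrm{diag}(w),0]$. For skew-symmetric $J$ and $J'$, differentiating $\Phi_w(e^{tJ}Ge^{tJ'})=e^{tJ}\Omega e^{tJ'}$ gives

$$D\Phi_w(G)[JG+GJ']=J\Omega+\Omega J'.$$

Let $e_{ij}$ denote matrix units of the appropriate size. There are three families of directions.

- For $i<j\le m$, take $J=e_{ij}-e_{ji}$ and $J'=\pm(e_{ij}-e_{ji})$. Then $e_{ij}\mp e_{ji}$ is an eigenvector with eigenvalue $(w_i\pm w_j)/(\sigma_i\pm\sigma_j)$.
- For $i\le m<k$, take $J=0$ and $J'=e_{ik}-e_{ki}$. Then $e_{ik}$ has eigenvalue $w_i/\sigma_i$.
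- Small diagonal perturbations leave $\Phi_w$ unchanged, which gives $m$ zeros.

These directions form a basis.

All $\alpha(\ell)$ are positive, since the $\ell_i$ are distinct and $\ell_m>0$ when $m<n$. If $\ell_i>0$, then by (8) the coefficient of $v_i$ on the left of (6) is

$$\sum_{j\ne i}\frac{2\ell_i}{\ell_i^2-\ell_j^2}+\frac{n-m}{\ell_i}=\frac{x_i}{\ell_i}=(n-1)\ell_i.$$

If $\ell_i=0$, then $m=n$ and the coefficient is $\sum_{j\ne i}(1/\ell_j-1/\ell_j)=0$. This proves (6). Taking $v=\sigma$ gives $\sum_\alpha1/\lambda_\alpha=(n-1)\|G\|_\ell=d_0\|G\|_\ell/m$. ∎

### A.6 Proofs of Theorem 6.2 and Corollary 6.3 (efficiency)

**Part (a).** The arithmetic mean dominates the harmonic mean, so at regular points

$$\operatorname{tr}D\Phi_\ell(G)\ge d_0\,m/\|G\|_\ell.\tag{10}$$

Taking traces in (4) and applying Jensen's inequality gives

$$a_\ell\ge\Big(1-\frac1n\Big)\frac m{\mathbb E\|\xi\|_\ell}.\tag{11}$$

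Substitute this into (5) and use (2).

**Part (b).** Fix $v_1>\dots>v_m>0$. Give $\xi$ a density $\chi(\sigma(G))$, where $\chi$ is a smooth bump supported near $v$. This law is smooth, rotation-invariant and compactly supported in the regular set. We can therefore differentiate under the expectation, and $a_w=\mathbb E\operatorname{tr}D\Phi_w(\xi)/d$. As the bump shrinks,

$$\mathrm{eff}_w(\xi)\to\frac{\|v\|^2}{md^2}\Big(\sum_\alpha\frac{\alpha(w)}{\alpha(v)}\Big)^2.\tag{12}$$

Now let $v\to\ell$. By (6) the sum tends to $(n-1)\langle w,\ell\rangle$, which gives the bound. For $w\ne\ell$ we have $\langle w,\ell\rangle<m$, which gives uniqueness.

**Part (c).** For $w=\mathbf 1$, the nonzero eigenvalues are $2/(\sigma_i+\sigma_j)$ for $i<j$, and $1/\sigma_i$ repeated $n-m$ times. There are $d_1=m(2n-m-1)/2$ of them, and their reciprocals sum to $d_1\|G\|_*/m$. Arguing as in (a),

$$\mathrm{eff}_{\mathbf 1}(\xi)\ge(d_1/d)^2\,m/r_\xi\ge(d_1/d)^2.$$

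Letting $v\to\mathbf 1$ in (12) shows that the infimum equals $(d_1/d)^2=(1-\frac{m+1}{2n})^2$.

**Corollary 6.3.** For $\xi=sZ$, differentiating the Gaussian density gives $d\,a_\ell=\mathbb E\langle Z,\Phi_\ell(Z)\rangle/s=\mathbb E\|Z\|_\ell/s$. Comparing with (11) gives $(\mathbb E\|Z\|_\ell)^2\ge m^2(n-1)$. Hence $\mathrm{eff}_\ell=(\mathbb E\|Z\|_\ell)^2/(md)\ge1-1/n$. Also

$$\mathbb E\|\Phi_\ell(Z)-Z/\sqrt n\|_F^2=2m-2\,\mathbb E\|Z\|_\ell/\sqrt n\le2m\big(1-\sqrt{1-1/n}\big)\le2m/n.\qquad∎$$

### A.7 Proof of Proposition 6.4 (fixed spectral functions)

Write $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$. Let $\mu$ be a symmetric, compactly supported law on $\mathbb R$ with variance one. Choose $v\in\mathbb R^n$ with distinct, positive, uniformly bounded entries and $\|v\|^2=n$, such that the empirical law of the $\pm v_i$ tends to $\mu$.

The computation in A.5 shows that, at singular values $v$,

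$$\operatorname{tr}D\Phi^f=\sum_{i<j}\big(f[v_i,v_j]+f[v_i,-v_j]\big)+\sum_if'(v_i)(1-v_i^2/n).$$

The last sum is $O(n)$. Concentrating the noise near $v$ as in A.6 therefore produces efficiencies converging to

$$e(\mu)=I(\mu)^2\Big/\!\int f^2d\mu,\qquad I(\mu)=\iint f[x,y]\,d\mu(x)\,d\mu(y).$$

It suffices to find $\mu$ with $e(\mu)<1$. Suppose there is none.

The semicircle law on $[-2,2]$ satisfies $2\,\mathrm{p.v.}\!\int d\mu(y)/(x-y)=x$ on its support, so $I(\mu)=\int xf\,d\mu$. Equality must then hold in the Cauchy–Schwarz inequality, and $f$ is linear on $[-2,2]$. Rescale $f$ so that its slope there is one.

For $x\ge2$, put $p=x^{-2}$, $u(x)=f(x)/x$ and $\mu_x=(1-p)\delta_0+\frac p2(\delta_x+\delta_{-x})$. Then

$$\int f^2d\mu_x=u^2,\qquad I(\mu_x)=u+(1-p)^2(1-u)+\tfrac12p^2xu'.$$

By assumption $|I(\mu_x)|\ge u>0$, and $I(\mu_2)=1$. Continuity gives $I(\mu_x)\ge u$ for all $x\ge2$. This reads $(1-u)'\le k(x)(1-u)$ with $k=2(1-p)^2/(p^2x)$. Since $u(2)=1$, Grönwall's inequality gives $u\ge1$ on $[2,\infty)$, contradicting $u\to0$. ∎

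### A.8 Proofs of Theorem 7.1 and Corollary 7.2 (descent inequality)

We use Talagrand's transport inequality on the rotation group in the following form. There is an absolute $C_0\ge1$ such that any law $\pi$ of $(U,V)\in SO(m)\times SO(n)$, $m\le n$, can be coupled to a Haar-distributed pair $(U',V')$ with

$$\mathbb E\big[\|U-U'\|_F^2+\|V-V'\|_F^2\big]\le\frac{C_0}m\,\mathrm{KL}(\pi\,\|\,\mathrm{Haar}).\tag{13}$$

Indeed, $SO(k)$ satisfies a logarithmic Sobolev inequality with constant $O(1/k)$ (Meckes, 2019, Chapter 5). The case $k=2$ is the circle, and $k=1$ is trivial. This inequality tensorizes and implies (13) by Otto & Villani (2000).

Take $c=1/(8\sqrt{C_0})$ and write $\Phi=\Phi_\ell$.

**The nuclear bound.** We have $\langle\xi,\Phi(Y+\xi)\rangle\le\|\xi\|_\ell$ and $\mathbb E\xi=0$. Hence

$$\langle Y,\Psi(Y)\rangle\ge\mathbb E\|Y+\xi\|_\ell-\mathbb E\|\xi\|_\ell\ge\|Y\|_\ell-m\tau.$$

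Lemma 3.2 gives the first entry of $\mathcal D$.

For the second entry, suppose first that $\|Y\|_{\rm op}\le b$, and fix $t\in[0,1]$. We will show that

$$\mathbb E\langle Y,D\Phi(tY+\xi)Y\rangle\ge(1-\tfrac1n-\delta)\|Y\|_F^2/\tau.\tag{14}$$

Symmetry of $\xi_0$ and Corollary 6.3 give $\tau\ge\varepsilon\sqrt{n-1}\ge\varepsilon\sqrt{m/2}$. Thus $b\le\delta\tau/4$.

**Step 1: coupling the singular vectors.** Under a law $\mathbb P_0$, let $S$ be distributed as $\xi$, and let $(U,V)$ be an independent Haar pair in $SO(m)\times SO(n)$. Then $G=USV^\top$ is also distributed as $\xi$, whose density $p$ is positive. Define $\mathbb P_1$ by

$$d\mathbb P_1/d\mathbb P_0=p(G-tY)/p(G).$$

Under $\mathbb P_1$, the matrix $G$ has the law of $tY+\xi$. Adding $\xi_0$ cannot increase relative entropy, so

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=\mathrm{KL}(tY+\xi\,\|\,\xi)\le\mathrm{KL}(tY+\varepsilon Z\,\|\,\varepsilon Z)\le\|Y\|_F^2/(2\varepsilon^2).$$

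From now on we work under $\mathbb P_1$. By the chain rule, the same quantity bounds the expected relative entropy of the law of $(U,V)$ given $S$ with respect to Haar measure. Apply (13) conditionally on $S$; the couplings can be chosen measurably (Villani, 2009, Corollary 5.22). This yields a Haar pair $(U',V')$ independent of $S$.

Put $X=U^\top YV$ and $X'=U'^\top YV'$. Since $\|X-X'\|_F\le\|Y\|_{\rm op}(\|U-U'\|_F+\|V-V'\|_F)$,

$$\mathbb E\|X-X'\|_F^2\le\frac{C_0b^2}{\varepsilon^2m}\|Y\|_F^2=\frac{\delta^3}{64}\|Y\|_F^2.\tag{15}$$

Moreover $\mathbb E[X'\otimes X'\mid S]=(\|Y\|_F^2/d)\,I$. To see this, use $\mathbb EV'_{ak}V'_{a'k'}=\delta_{aa'}\delta_{kk'}/n$, valid for $n\ge3$, and then $\mathbb E\,U'^\top YY^\top U'=(\|Y\|_F^2/m)I$.

**Step 2: truncating the Hessian.** Let $M$ be $D\Phi(S)$ with its eigenvalues truncated at $\Lambda=4/(\delta\tau)$. By equivariance,

$$\langle Y,D\Phi(G)Y\rangle=\langle X,D\Phi(S)X\rangle\ge\langle X,MX\rangle.$$

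Since $1/\min(\lambda,\Lambda)\le1/\lambda+1/\Lambda$, Lemma 6.1 gives

$$\operatorname{tr}M\ge\frac{d_0}{\|S\|_\ell/m+1/\Lambda}.$$

By (2), $\mathbb E\|S\|_\ell=\mathbb E\|tY+\xi\|_\ell\le m(\tau+b)$. Jensen's inequality then yields

$$\mathbb E\langle X',MX'\rangle=\frac{\|Y\|_F^2}d\,\mathbb E\operatorname{tr}M\ge\frac{1-1/n}{1+\delta/2}\,\frac{\|Y\|_F^2}\tau\ge q\,\frac{\|Y\|_F^2}\tau,$$

where $q=1-\frac1n-\frac\delta2\in[\frac5{12},1]$.

**Step 3: removing the coupling.** Apply the triangle inequality for the seminorm $(\mathbb E\langle\cdot,M\cdot\rangle)^{1/2}$, together with $M\preceq\Lambda I$ and (15). This gives

$$\big(\mathbb E\langle X,MX\rangle\big)^{1/2}\ge\big(\sqrt q-\delta/4\big)\|Y\|_F/\sqrt\tau.$$

The right side is nonnegative, and $(\sqrt q-\delta/4)^2\ge q-\delta/2$. This proves (14).

By (4) and $\Psi(0)=0$, integrating (14) over $t\in[0,1]$ proves the theorem when $\|Y\|_{\rm op}\le b$. Otherwise put $t=b/\|Y\|_{\rm op}$. Monotonicity gives $\langle Y,\Psi(Y)\rangle\ge t^{-1}\langle tY,\Psi(tY)\rangle$, and the case already proved applies to $tY$.

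**Corollary 7.2.** Smoothness and Theorem 7.1 give

$$\mathbb EF(W_{k+1})\le\mathbb EF(W_k)-\eta\,\mathbb E\mathcal D(g_k)+\eta^2mL/2.$$

Sum over $k<T$ and substitute $\eta$. The choice $\tau=\nu/\sqrt m$ is admissible by (2). ∎

### A.9 Proofs for Section 8

**Proposition 8.1.** Put $G=Y+\xi$. Condition on $\xi$ and apply (4) with $\rho Z$ as the smooth noise. Gaussian integration by parts, (10), Jensen's inequality and (2) give

$$\mathbb E\langle Y,\Phi_\ell(G)\rangle\ge\rho^2\,\mathbb E\operatorname{tr}D\Phi_\ell(G)\ge\frac{\rho^2d_0\sqrt m}{(\mathbb E\|G\|_F^2)^{1/2}}.$$

Divide by $\rho\sqrt{dm}$, and note that $\operatorname{corr}(Y,G)=\rho\sqrt d/(\mathbb E\|G\|_F^2)^{1/2}$. ∎

**Proposition 8.2.** Put $\zeta=\mathcal S\xi$, so that $\mathbb E\|\zeta\|_F^2=1$, and write $h=\tilde h\circ\mathcal S$. Let $\tilde A$ and $\tilde C$ be the operators of Section 5 for the pair $(\tilde h,\zeta)$. Then $A=\mathcal S\tilde A\mathcal S$ and $C=\mathcal S\tilde C\mathcal S$. Whenever $\tilde A\succ0$,

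$$A^{-1}CA^{-1}=d\,\Sigma^{1/2}\tilde A^{-1}\tilde C\tilde A^{-1}\Sigma^{1/2}.$$

In (a), this equals $\Sigma/\mathrm{eff}_\ell(\zeta)$, and Theorem 6.2 applies.

In (b), $\|\nabla\tilde h\|_F\le1+1/n$, so $d\,(\det\tilde C)^{1/d}\le\operatorname{tr}\tilde C\le(1+1/n)^2$. With $x=\|\zeta\|_F^2$,

$$\nabla^2\tilde h(\zeta)\succeq D\Phi_\ell(\zeta)/\sqrt m+n^{-1}(1+x)^{-3/2}I.$$

By Lemma 6.1 and (2), the $d_0$ positive eigenvalues of the first term have geometric mean at least $x^{-1/2}$. Hence

$$\big(\det\nabla^2\tilde h(\zeta)\big)^{1/d}\ge x^{-(1-1/n)/2}\big(n^{-1}(1+x)^{-3/2}\big)^{1/n}.$$

The right side is log-convex in $x$, hence convex, and $\mathbb Ex=1$. The function $\det^{1/d}$ is concave and monotone on positive semidefinite operators. So (4) and Jensen's inequality give $(\det\tilde A)^{1/d}\ge(8n^2)^{-1/(2n)}$. In particular $\tilde A\succ0$, and the claimed bound follows. ∎

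**Proposition 8.3.** Let $p$ be the density of $R$. Almost surely $X$ has full row rank, so $\xi$ has a density given $X$. A change of variables gives

$$\Psi_X(Y):=\mathbb E[\Phi_\ell(Y+\xi)\mid X]=\int\Phi_\ell(-RX^\top/B)\,p(R+Y\hat H^{-1}X)\,dR.$$

Thus $\Psi_X$ is $C^1$, and the derivative of $E\mapsto\Psi_X(E\hat H)$ is bounded by a constant times $\|X\|_F$. We may therefore differentiate under the expectation over $X$. Equivariance under signed permutations makes the derivative at zero a scalar $a$.

Let $\mathcal H$ be the operator of right multiplication by $\hat H$. Applying (4) conditionally on $X$ gives

$$d\,a\ge\mathbb E\operatorname{tr}\big(D\Phi_\ell(\xi)\mathcal H\big).$$

Let $u_\alpha$ be the orthonormal eigenvectors from Lemma 6.1, and put $h_\alpha=\langle u_\alpha,\mathcal Hu_\alpha\rangle$. Since $1/h_\alpha\le\langle u_\alpha,\mathcal H^{-1}u_\alpha\rangle$, we have $\sum_\alpha1/h_\alpha\le m\operatorname{tr}\hat H^{-1}$. The inequalities between the arithmetic, geometric and harmonic means give

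$$\operatorname{tr}\big(D\Phi_\ell(\xi)\mathcal H\big)=\sum_\alpha\lambda_\alpha h_\alpha\ge d_0\cdot\frac m{\|\xi\|_\ell}\cdot\frac{d_0}{m\operatorname{tr}\hat H^{-1}}.$$

The function $1/(uv)$ is convex for $u,v>0$, and the inverse Wishart mean is $\mathbb E\operatorname{tr}\hat H^{-1}=nB/(B-n-1)$. Therefore

$$a\ge\Big(1-\frac1n\Big)^2\Big(1-\frac{n+1}B\Big)\frac m{\mathbb E\|\xi\|_\ell},$$

and (2) completes the proof. ∎
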